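# Fair Exploration without Negative Externalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several groups share a bandit algorithm, each supplies data that the others can use. It is then natural to require that admitting a new group never increases the regret of an existing one. We study this requirement in the grouped bandit model of Baek and Farias (2021), who showed that regret-optimal policies are unfair and proposed the Nash bargaining solution instead. The Nash solution violates the requirement, and the conflict is general: every Pareto-optimal policy that meets it, and is invariant to scale and irrelevant details, is regret-optimal and hence unfair. Without invariance, the most disadvantaged group can be guaranteed a token gain, but no fixed fraction of its Nash gain. Relaxing efficiency resolves the conflict. We give a policy without negative externalities under which every group obtains half of what it would gain as a free rider, while total regret is at most 9/8 of the optimum. Both constants are best possible. In linear contextual bandits, the requirement rules out even approximate Pareto optimality.

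*Key words:* bandits; fairness; externalities; population monotonicity; Nash bargaining solution

## 1. Introduction

A learning system that serves several groups must decide who explores. Minimizing total regret assigns each arm to the group that loses least by trying it, which is the group with the worst alternatives. A fair policy moves some of this burden to others. This paper asks whether that can be done without giving any group a reason to keep another out of the system.

**Adding a Cohort to a Trial:** Consider an adaptive trial that opens to a new cohort of patients, for whom only some treatments are suitable. The existing cohorts could ignore the newcomers' data and carry on as before, so nothing forces them to lose. If they do lose, the rule for dividing exploration is responsible, and they have grounds to oppose the expansion.

### 1.1 Bandits, Groups and Externalities

In a grouped bandit, each group has its own set of arms and all observations are pooled. The *utility gain* of a group is the regret it saves relative to learning alone. Baek and Farias (2021) showed that regret-optimal policies give the most disadvantaged group no gain. They constructed a policy, PF-UCB, that attains the Nash solution, which maximizes the product of the gains.

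Their framework compares the full population with each group in isolation. We also compare it with the populations in between. A policy is *externality-free* if enlarging the population never increases a group's asymptotic regret. Our question is which divisions of exploration are both efficient and externality-free.

### 1.2 Contributions

- *Efficient, Externality-Free Policies are Unfair:* Pareto optimality, freedom from externalities and a mild invariance axiom together force regret optimality (Theorem 1). Thus the unfair division has an axiomatic characterization of its own.
- *Achievable Fairness:* Without invariance, no constant fraction of the Nash gain can be guaranteed (Theorem 2). With $K$ arms per group, gaps bounded below and Pareto inefficiency $1+\varepsilon$, the best share of the free-riding gain that can be guaranteed is $\Theta(\varepsilon+1/K)$ (Corollary 1).
- *A Fair, Externality-Free Policy:* A simple policy gives every group half of its free-riding gain, with total regret at most $9/8$ of the optimum (Theorem 3). Its price of fairness is at most $1/2$ on every instance. Baek and Farias obtain that bound for the Nash solution only on special topologies.
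- *Linear Contextual Bandits:* No externality-free policy is Pareto optimal up to any constant factor, even with no fairness requirement (Theorem 5).

### 1.3 Simple Instance

**Example 1.** Identify four arms with their means. Group A has arms $\{0.9,0.8\}$, group B has $\{0.9,0.8,0.4\}$, and group C has $\{0.5,0.4\}$.

Measure regret in multiples of $\log T$. A group on its own pays $2/\Delta$ for an arm with gap $\Delta$. Efficient gains satisfy $u^A+u^B+5u^C=24$, so the Nash gains are $(8,8,1.6)$.

| Regret | A | B | C |
|---|---|---|---|
| Each group alone | 20 | 24 | 20 |
| Nash solution, without C | 10 | 14 | – |
| Nash solution, with C | 12 | 16 | 18.4 |
| Regret-optimal (ties split evenly), with C | 10 | 10 | 20 |
| Policy of Section 4.1, with C | 10 | 12 | 19.6 |

Under the Nash solution, admitting C hurts both incumbents, although A shares no arm with C. The last row is efficient, helps C and hurts nobody. Our main theorem shows that no invariant policy can achieve this on all instances.

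### 1.4 Related Literature

Raghavan et al. (2018) introduced externalities of exploration and exhibited a negative one at a fixed horizon. Baek and Farias (2021) observed that this example disappears on the $\log T$ scale. The externalities studied here appear on that scale. Jung et al. (2020) study free riding. Among later work, Blanchard and Goyal (2025) minimize the largest group regret in finite time, and Barnea et al. (2026) sustain collaboration among strategic agents. These two papers treat a given population and do not require monotonicity across populations.

In economics, our requirement is a form of *population monotonicity* (Thomson 1983, Sprumont 1990). Conflicts among monotonicity, efficiency and fairness are known in other division problems (Moulin and Thomson 1988, Kim 2004, Bogomolnaia et al. 2016). The $K$-armed bandit differs in that one number, the gap, fixes both a group's cost of exploring and its need for information. Every opportunity to trade therefore also creates a surplus, which our constructions must overcome. Myerson (1981) characterized utilitarian solutions through a linearity axiom, which we do not assume.

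Our averaging over stars adapts an argument of Immorlica et al. (2008) for cross-monotonic cost sharing. The nested demands on a single arm resemble the airport problem of Littlechild and Owen (1973). Our policies track an estimated allocation, as do PF-UCB and the policy of Combes et al. (2017).

### 1.5 Roadmap of Paper

Section 2 gives the model and axioms. Section 3 proves the characterization and the upper bound on fairness. Section 4 constructs matching policies. Section 5 treats linear contextual bandits, and Section 6 concludes. The appendix analyzes the learning algorithm.

## 2. An Axiomatic Framework for Variable Populations

### 2.1 Grouped Bandit Model

An instance $\mathcal I$ has a finite set of groups $\mathcal G$, arrival probabilities $p_g>0$, finite nonempty arm sets $\mathcal A^g$ with union $\mathcal A$, and distinct means $\theta(a)\in(0,1)$. Only $\theta$ is unknown. In each round a group arrives independently and pulls one of its arms, and a reward drawn from $\mathrm{Normal}(\theta(a),1)$ is observed.

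A *policy* specifies an algorithm for every choice of groups, arm sets and arrival probabilities. All policies are assumed consistent: their regret is $o(T^b)$ for every $b>0$ on every instance. With $R_T^g$ the expected regret of group $g$, put
$$r^g(\pi,\mathcal I)=\limsup_{T\to\infty}R^g_T/\log T .$$

Let $\mathrm{OPT}(g)=\max_{a\in\mathcal A^g}\theta(a)$ and $\Delta^g(a)=\mathrm{OPT}(g)-\theta(a)$. Let $J^g(a)=2/\Delta^g(a)^2$, which is infinite for the optimal arm. Write $\mathcal G_a$ for the groups that have arm $a$, $\mathcal A^g_{\rm sub}$ for the suboptimal arms of $g$, and $\mathcal A_{\rm sub}$ for the arms optimal for no group. Finally, let $J(a)=\max_{g\in\mathcal G_a}J^g(a)$.

We use two facts from Baek and Farias (2021, Section 3.1). First, by the bound of Lai and Robbins (1985), the number of pulls $N_T(a)$ under any policy satisfies
$$\liminf_{T\to\infty}\mathbb E[N_T(a)]/\log T\ge J(a)\qquad(a\in\mathcal A_{\rm sub}).\tag{1}$$
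Second, the optimal total regret is $C(\mathcal I)=\sum_{a\in\mathcal A_{\rm sub}}J(a)\min_{g\in\mathcal G_a}\Delta^g(a)$, and KL-UCB attains it.

In particular, a group alone has optimal regret $\tilde r^g=\sum_{a\in\mathcal A^g_{\rm sub}}2/\Delta^g(a)$. Its utility gain is $u^g(\pi,\mathcal I)=\tilde r^g-r^g(\pi,\mathcal I)$.

### 2.2 Allocations

An *allocation* consists of numbers $x^g(a)\ge0$, vanishing unless $a\in\mathcal A^g\cap\mathcal A_{\rm sub}$, with $\sum_gx^g(a)=J(a)$ for all $a\in\mathcal A_{\rm sub}$. We say that $g$ makes $x^g(a)$ pulls, suppressing the factor $\log T$. The cost to $g$ is $c^g(x)=\sum_a\Delta^g(a)x^g(a)$.

**Lemma 1.** *(a) For every $\pi$ and $\mathcal I$, some allocation has $c(x)\le r(\pi,\mathcal I)$ coordinatewise. (b) For every allocation $x$ of $\mathcal I$, some policy has $r(\pi,\mathcal I)=c(x)$.*

The proof is in the appendix. Accordingly, we define the polyhedron of feasible gains
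$$U(\mathcal I)=\{v\in\mathbb R^{\mathcal G}: v\le\tilde r-c(x)\text{ for some allocation }x\}.$$

### 2.3 Axioms

For a nonempty $S\subseteq\mathcal G$, the *subinstance* $\mathcal I_S$ keeps the groups in $S$ and their arms, with arrival probabilities renormalized.

A *copy of $\mathcal I$ at scale $s>0$* is obtained by renaming groups and arms, replacing $\theta$ by $b+\theta/s$ for a constant $b$, and possibly adding suboptimal arms that each belong to a single group. Its set of feasible gains is $sU(\mathcal I)$.

1. *Pareto optimality.* A policy $\pi$ is $\varepsilon$-Pareto optimal if $r(\pi',\mathcal I)\le r(\pi,\mathcal I)$ always implies $\sum_gr^g(\pi,\mathcal I)\le(1+\varepsilon)\sum_gr^g(\pi',\mathcal I)$. The case $\varepsilon=0$ is ordinary Pareto optimality. By Lemma 1, it means that $u(\pi,\mathcal I)$ is always a maximal point of $U(\mathcal I)$.
2. *Freedom from externalities.* We have $r^g(\pi,\mathcal I)\le r^g(\pi,\mathcal I_S)$ whenever $g\in S$.
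3. *Invariance.* We have $u(\pi,\mathcal I')=s\,u(\pi,\mathcal I)$ for every copy $\mathcal I'$ at scale $s$.

Invariance holds for any bargaining solution that depends only on $U(\mathcal I)$, ignores names and commutes with a common rescaling of utilities. The solution of Nash (1950) is one example.

Taking $S=\{g\}$ shows that an externality-free, $\varepsilon$-Pareto optimal policy satisfies
$$r^g(\pi,\mathcal I)\le(1+\varepsilon)\tilde r^g.\tag{2}$$

To quantify fairness, define the *free-riding gain*
$$w^g=\sum_{a\in\mathcal A^g_{\rm sub}}\Delta^g(a)\min\Big\{J^g(a),\ \max_{h\in\mathcal G_a\setminus\{g\}}J^h(a)\Big\},$$
where an empty maximum is zero. This is what $g$ gains if the others explore as they would without it. A policy is *$\gamma$-fair* if $u^g\ge\gamma w^g$ for every group in every instance.

## 3. Fairness-Externality Trade-off

### 3.1 Unfairness of Efficient, Externality-Free Policies

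**Theorem 1.** *Every Pareto-optimal, externality-free and invariant policy is regret-optimal. In particular, if $g_{\min}=\arg\min_g\mathrm{OPT}(g)$ is unique, then $u^{g_{\min}}=0$ and the Nash social welfare $\sum_g\log u^g$ is $-\infty$. A policy with these three properties exists.*

The proof starts from a group that explores on behalf of a less advantaged one. Undoing that help saves the helper more than it costs the recipient. We chain copies of the instance to make this ratio large. Two such chains can profit by exploring for one another, but a chain with many potential partners cannot serve them all.

We use two devices. A *bridge from $h$ to $g$* is an arm that belongs only to these two groups and has gaps $0<\delta<\Delta$ for $g$ and $h$ respectively. If $h$ makes $y\in[0,2/\delta^2]$ of its pulls, the bridge contributes
$$\delta y\ \text{ to the gain of }g,\qquad 2/\Delta-\Delta y\ \text{ to the gain of }h.\tag{3}$$
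When disjoint instances are joined by bridges, the feasible gains are exactly the sums of feasible gains of the parts and contributions (3). We keep the arrival proportions within each part. In a subinstance containing only one of its ends, a bridge is a private arm and contributes nothing.

Next, let $H_m$ be the complete bipartite graph with $m$ vertices on each side. The *star* of a vertex consists of that vertex and its $m$ neighbors, called leaves. No two leaves are adjacent.

**Lemma 2.** *Suppose that numbers $f_{ji}\ge0$, indexed by ordered adjacent pairs of $H_m$, satisfy $\sum_if_{ji}\le mP/2$ for every $j$. Then some edge has $f_{ij},f_{ji}\le P$.*

*Proof.* The average of $f_{ij}+f_{ji}$ over the $m^2$ edges is at most $P$. ∎

*Proof of Theorem 1.* Existence is the case $\gamma=0$ of Theorem 3. Suppose that $\pi$ has the three properties and is not regret-optimal. By invariance, we may define its gains for arbitrary distinct real means by rescaling them into $(0,1)$. The three properties persist.

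Call $(\mathcal I,g,h)$ a *lever of ratio $M$* if $\mathrm{OPT}(g)<\mathrm{OPT}(h)$ and, with $u=u(\pi,\mathcal I)$ and unit vectors $e_g,e_h$,
$$u+\tau(Me_h-e_g)\in U(\mathcal I)\quad\text{for some }\tau>0.$$
A lever has the following two properties.

**(L1)** For each $\omega>0$ there is $\alpha>0$ such that $v\in U(\mathcal I)$ and $v\ge u-\alpha\mathbf 1$ imply $\|v-u\|_\infty\le\omega$.

**(L2)** There is $\beta\in(0,1]$ such that $v\in U(\mathcal I)$ and $v\ge u-\beta\mathbf 1$ imply $v+\tau(Me_h-e_g)\in U(\mathcal I)$ for all $\tau\in[0,\beta]$.

For (L1), the compact sets $U(\mathcal I)\cap\{v\ge u-\alpha\mathbf 1\}$ decrease to $\{u\}$ as $\alpha\downarrow0$, because $u$ is maximal. For (L2), describe $U(\mathcal I)$ by finitely many linear inequalities. Those tight at $u$ are preserved by moving in the direction $Me_h-e_g$. The others hold throughout a neighborhood of $u$, which by (L1) contains the moved point when $\beta$ is small.

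We call the move in (L2) *pushing the lever by $\tau$*. In a copy at scale $s$, (L2) holds with $s\beta$ in place of $\beta$.

**Step 1: There is a lever of ratio greater than one.** By Lemma 1 and Pareto optimality, the regrets of $\pi$ on each instance are the costs of an allocation $x$. On some instance their sum exceeds $C(\mathcal I)$. There we have $x^h(a)>0$ and $\Delta^h(a)>\Delta^g(a)$ for some $g,h\in\mathcal G_a$. Moving pulls from $h$ to $g$ gives a lever of ratio $\Delta^h(a)/\Delta^g(a)>1$.

**Step 2: There are levers of arbitrarily large ratio.** Take two copies at scale one of a lever of ratio $M>1$, with distinguished groups $g_1,h_1$ and $g_2,h_2$. Translate one slightly, so that all means are distinct and both $\mathrm{OPT}(g_i)$ remain below both $\mathrm{OPT}(h_i)$. Add a bridge from $h_1$ to $g_2$ whose mean is so low that $2/\delta\le\beta$ and $\Delta/\delta\le\sqrt M$.

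Write the gains of $\pi$ on the joint instance as $(v_1,v_2)$ plus the contribution of the bridge with $y$ pulls. Freedom from externalities and invariance make these gains at least $(u,u)$. Both terms in (3) are at most $\beta$, so (L2) applies to $v_1$ and $v_2$.

The contribution to $h_1$ is nonnegative, since otherwise $v_1$ would dominate the maximal point $u$. Hence $y\le2/\Delta^2<2/\delta^2$, and $y$ can be increased.

For small $\tau$, push the first lever by $\tau$, increase $y$ by $M\tau/\Delta$, and push the second lever by $\sqrt M\tau$. Group $g_1$ loses $\tau$, group $h_2$ gains $M^{3/2}\tau$, and nobody else loses. This is a lever of ratio $M^{3/2}$. Iterating proves the claim.

**Step 3: Construction.** Regard the lever $(\mathcal I,g,h)$ of Step 1 as a lever of ratio one, with gains $u$ and constant $\beta$. Its means lie in $(0,1)$. Define
$$d=\frac{\mathrm{OPT}(h)-\mathrm{OPT}(g)}3,\quad D=\frac2\beta,\quad y_0=\frac2{(D+1)^2}-\frac2{(D+1+d)^2},\quad\tau=\min\Big\{\beta,\frac{Dy_0}2\Big\}.$$
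Take $\alpha\le\tau$ from (L1) with $\omega=\tau$. Put $P=6/d^2$ and $\eta=\alpha/(2P)<1/4$.

By Step 2, choose a lever $(\mathcal I',g',h')$, with gains $u'$ and constant $\beta'$, whose ratio satisfies
$$M\tau/2>4\tau/\eta+2/d.\tag{4}$$
Choose $s$ so large that $s\beta'\ge2/d$ and that a copy of $\mathcal I'$ at scale $s$ has all its means in $(\mathrm{OPT}(g)+d,\mathrm{OPT}(g)+2d)$. Finally, choose a positive integer $m\ge ds\,\tilde r^{h'}(\mathcal I')$.

A *block* consists of a copy of $\mathcal I$ with its original means, this copy of $\mathcal I'$, and a bridge from $h$ to $g'$ with $\delta\in(D,D+1)$. We call that bridge the *link*. It has $\delta+d<\Delta<2\delta$, and therefore
$$2/\delta^2-2/\Delta^2\ge y_0.\tag{5}$$

Place a block at each vertex of $H_m$. For each ordered adjacent pair $(j,i)$, add a *cross bridge* from $h'_j$ to $g_i$ with $\delta\in(\eta,2\eta)$. Its other gap satisfies $d<\Delta<2$. The requirements on the means are open conditions, so small translations of the copies and bridges make all means distinct.

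**Step 4: Some edge carries little help.** Apply $\pi$ to the subinstance formed by the star of $j$, and decompose its gains as in (3). Let $f_{ji}$ be the number of pulls that $h'_j$ makes on the bridge to $g_i$. By (2), the gain of $h'_j$ is nonnegative, so
$$0\le s\,\tilde r^{h'}(\mathcal I')+\sum_i(2/d-df_{ji}).$$
Thus $\sum_if_{ji}\le3m/d^2=mP/2$. Lemma 2 gives an edge $\{i,j\}$ with $f_{ij},f_{ji}\le P$.

Consider block $i$ as a leaf in the star of $j$. Its gains are at least $(u,su')$. They consist of:

- feasible gains $(v,v')$ of its two copies;
- the contribution of its link, with $y$ pulls, which is at most $\beta$ at each end;
- an incoming cross contribution to $g_i$ of at most $2\eta P=\alpha$;
- an outgoing cross contribution to $h'_i$ of at most $2/d$.

It follows that $v\ge u-\beta\mathbf 1$ and $v'\ge su'-s\beta'\mathbf 1$. Hence (L2) applies to both copies.

The link contributes at least $-\tau$ to $h_i$. Indeed, if its contribution is negative, then $v\ge u-\alpha\mathbf 1$. By (L1) we get $v^h\le u^h+\tau$, while the total gain of $h_i$ is at least $u^h$. Using (3) and (5), we obtain
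$$y+\tau/\Delta\le2/\Delta^2+2\tau/\Delta\le2/\Delta^2+y_0\le2/\delta^2.\tag{6}$$
The same conclusions hold for block $j$ as a leaf in the star of $i$.

**Step 5: A Pareto improvement.** Consider the subinstance formed by blocks $i$ and $j$. For each block, start from its triple $(v,v',y)$ in Step 4. Push its first lever by $\tau$, increase $y$ by $\tau/\Delta$, and push its second lever by $\tau/2$. These moves are feasible by (L2) and (6).

On each of the two cross bridges, let the group $h'$ make exactly $2\tau/\eta$ pulls. This is feasible because $2\tau/\eta\le1/(2\eta^2)$.

Compare each block's gains with those it had as a leaf.

- Group $g$ loses $\tau$ in its copy, but its cross contribution rises from at most $\tau$ to at least $2\tau$.
- Group $h$ gains $\tau$ in its copy and loses $\tau$ on the link.
- Group $g'$ gains at least $\tau/2$ on the link and loses $\tau/2$ in its copy.
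- Group $h'$ gains at least $M\tau/2-4\tau/\eta-2/d$, which is positive by (4).

All other groups are unchanged. The two-block instance is a subinstance of both stars, so the leaf gains are at least the gains of $\pi$ on it. We have therefore dominated $\pi$ on the two-block instance, a contradiction.

Finally, a regret-optimal allocation assigns to a unique $g_{\min}$ all $J^{g_{\min}}(a)$ pulls of each of its suboptimal arms. Its gain is thus zero. ∎

### 3.2 Upper Bound on Fairness

We now drop invariance. The policy may depend on names, arrival probabilities and private arms in any way.

**Theorem 2.** *Let $n\ge1$ and $0\le\varepsilon\le1/(5n)$, and let $\pi$ be externality-free and $\varepsilon$-Pareto optimal. There is a two-group instance, with $2n+1$ arms per group and all positive gaps at least $1/256$, whose disadvantaged group has*
$$u^g(\pi,\mathcal I)<8,\qquad w^g\ge n/128.$$
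*The Nash solution gives this group at least $n/256$.*

*Proof.* At each vertex $i$ of $H_n$ place groups $g_i$ and $h_i$, with private optimal arms whose means lie in $(0.2,0.25)$ and $(0.95,1)$ respectively. Add $n$ *inner* bridges from $h_i$ to $g_i$ with $\delta\in(1/256,1/128)$. For each ordered adjacent pair $(j,i)$, add one cross bridge from $h_j$ to $g_i$ with $\delta\in(1/16,1/8)$. Choose all means distinct and arrivals uniform. Every bridge has $\Delta\in(0.7,1)$, so $\tilde r^{g_i}\le544n$ and $\tilde r^{h_i}\le6n$.

In the subinstance $\{g_i,h_i\}$ we have $w^{g_i}=\sum_{\rm inner}2\delta/\Delta^2\ge n/128$. The gain vector $(w^{g_i},0)$ is feasible, and so is a strictly positive one. The first-order condition for maximizing $\log u^{g_i}+\log u^{h_i}$ then shows that the Nash gain of $g_i$ is at least $w^{g_i}/2$.

Suppose that $\pi$ gives $g_i$ at least $8$ in each of these subinstances. For each star take an allocation from Lemma 1(a), and define $f_{ji}$ as before. By (2), $\sum_if_{ji}\le1.2\cdot6n/0.7<16n$. Hence some edge has $f_{ij},f_{ji}\le32$.

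As a leaf in the star of $j$, group $g_i$ gains at least $8$, of which at most $4$ comes from the cross bridge. So $h_i$ makes at least $512$ inner pulls. The same holds with $i$ and $j$ exchanged.

On the four-group subinstance, start from these two inner allocations. In each pair, move $512$ inner pulls from $h$ to $g$. Let each $h$ make exactly $128$ pulls of its outgoing cross bridge, which is feasible since $\delta<1/8$.

Each $g$ loses at most $4$ on inner bridges, and its cross contribution rises from at most $4$ to at least $8$. Each $h$ saves at least $0.7\cdot512-128>230$. By freedom from externalities, this allocation dominates $\pi$ on the four groups and saves at least $460$ in total.

Let $R$ be the total regret of $\pi$ there, so that $R\le(1+\varepsilon)1100n$ by (2). Lemma 1(b) and $\varepsilon$-Pareto optimality give $R\le(1+\varepsilon)(R-460)$. This implies $\varepsilon n\ge460/1100$, a contradiction. ∎

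## 4. Externality-Free Policies and Price of Fairness

Both policies below use one learning algorithm. A *plan* is a sequence of measurable maps $X_k:\mathbb R^{\mathcal A}\to[0,k]^{\mathcal G\times\mathcal A}$. It *converges to $x$ at $\theta$* if
$$\sup\{\|X_k(\vartheta)-x\|_\infty:\|\vartheta-\theta\|_\infty\le k^{-1/4}\}\to0.$$

At time $t$, let $k=\min_aN_t(a)$, and let $\bar\theta_k$ hold the averages of the first $k$ rewards of each arm. Put $\hat x_t=X_k(\bar\theta_k)$, or $\hat x_t=0$ if $k=0$. Let $\hat\theta_t(a)$ be the empirical mean and let $F(t)=\log(t+2)+3\log\log(t+2)$. The arriving group $g$ acts as follows.

1. If some $a\in\mathcal A^g$ has $N_t(a)\le\sqrt{\log t}$, pull it.
2. Otherwise, if $g$ has pulled some $a\in\mathcal A^g$ under this step fewer than $\hat x^g_t(a)\log t$ times, pull it.
3. Otherwise, pull an arm maximizing $\hat\theta_t(a)+\sqrt{2F(t)/N_t(a)}$, as in KL-UCB (Garivier and Cappé 2011).

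**Proposition 1.** *If the plan converges to $x$ at $\theta$, the regret at $\theta$ is $O(\log T)$. If $x$ is also an allocation for $\theta$, then $R^g_T/\log T\to c^g(x)$ for every $g$.*

The proof is in the appendix.

### 4.1 The Runner-Up Policy

Fix $\gamma\in[0,1/2]$. Rank the groups by increasing $\mathrm{OPT}$, breaking ties by a fixed order. For $a\in\mathcal A_{\rm sub}$, call the first group in $\mathcal G_a$ the *owner* of $a$. Call the second, if there is one, the *runner-up* $h(a)$.

Assign $\gamma J^{h(a)}(a)$ pulls to the runner-up and the rest to the owner. Average this allocation over all tie-breaking orders, and call the result $x(\theta)$.

The ranking is locally constant in $\theta$, so $x(\theta)$ is continuous on the open set of admissible means. Use the plan $X_k=\min\{x,k\}$ on that set, and zero elsewhere. By Proposition 1, the resulting policy attains $c(x(\theta))$.

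Following Baek and Farias, its *price of fairness* is the fraction of the largest total gain, $\sum_g\tilde r^g-C(\mathcal I)$, that it gives up.

**Theorem 3.** *The runner-up policy is externality-free, invariant and $\gamma$-fair. Its total regret is at most $(1+\gamma/4)C(\mathcal I)$, and its price of fairness is at most $\gamma$. No $\gamma$-fair policy has a smaller worst-case ratio $\sum_gr^g/C(\mathcal I)$, and no policy is $\gamma$-fair for $\gamma>1/2$.*

*Proof.* Invariance is immediate from the construction. A uniformly random order restricts to a uniformly random order on a subset, so it suffices to prove the other guarantees for a fixed order.

Add one group and consider an arm $a$. If $a$ is now optimal for some group, nobody pays for it. Otherwise there are three cases.

- An owner that remains the owner has a runner-up whose demand $J^{h(a)}(a)$ is at least as large as before.
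- An owner $g$ that becomes the runner-up goes from at least $(1-\gamma)J^g(a)$ pulls to $\gamma J^g(a)$.
- Every other incumbent keeps its number of pulls or drops to zero.

No incumbent's pulls increase, so the policy is externality-free.

On each arm, the owner gains the fraction $\gamma$ of the corresponding term of $w^g$. The runner-up gains the fraction $1-\gamma$, and every other group gains the whole term. This proves $\gamma$-fairness.

Let $\delta\le\Delta$ be the gaps of the owner and the runner-up, and put $\rho=\delta/\Delta$. The regret on this arm exceeds its optimum $2/\delta$ by
$$\gamma\frac2{\Delta^2}(\Delta-\delta)=\gamma\rho(1-\rho)\frac2\delta\le\frac\gamma4\cdot\frac2\delta.$$
The excess is also at most $\gamma\cdot2/\Delta$, and the arm contributes at least $2/\Delta$ to the largest total gain. Summing over arms gives both upper bounds.

For the converses, take two groups whose only suboptimal arm is a bridge. By Lemma 1(a) and (3), $\gamma$-fairness requires an allocation with $\gamma\cdot2/\Delta^2\le y\le(1-\gamma)\cdot2/\Delta^2$. Hence $\gamma\le1/2$. When $\Delta=2\delta$, its total cost is at least $(1+\gamma/4)\cdot2/\delta$. ∎

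At $\gamma=1/2$ the regret ratio is $9/8$, and on a single bridge the policy coincides with the Nash solution.

### 4.2 The Token Policy

Invariance cannot be removed from Theorem 1. Let $\Delta^g_{\min}$ be the smallest positive gap of $g$.

**Theorem 4.** *There is a Pareto-optimal, externality-free policy under which every group with $w^g>0$ gains at least $\Delta^g_{\min}$.*

A group with $w^g=0$ cannot gain under any policy. This policy therefore has finite Nash social welfare whenever some policy does.

*Proof.* Break all ties by fixed orders on the names of groups and arms. Call $g$ *needy* if it owns every arm in $\mathcal A^g_{\rm sub}$ and at least one of them is shared.

For a needy $g$, let $a_g$ minimize $\Delta^{h(a)}(a)/\Delta^g(a)$ over its shared suboptimal arms, and let $\lambda_g$ be the minimum. Assign $\Delta^g_{\min}/\Delta^g(a_g)\le1$ pulls of $a_g$ to its runner-up. Owners make all remaining pulls. This is feasible since $J(a)>2$.

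*Pareto optimality.* Put $\lambda_g=1$ for groups that are not needy. A group that has a suboptimal arm without owning it has weight one. Hence every pull of $a$ is made by a group minimizing $\lambda_g\Delta^g(a)$ over $\mathcal G_a$. The allocation minimizes $\sum_g\lambda_gc^g$ with positive weights, so it is undominated.

*Gains.* The gain of a group $h$ is
$$\Delta^h_{\min}\mathbf 1\{h\text{ needy}\}+\sum_{a\in\mathcal A^h_{\rm sub}\text{ not owned by }h}\Big(\frac2{\Delta^h(a)}-\Delta^h(a)x^h(a)\Big).\tag{7}$$
Each summand exceeds one, because gaps are below one. If $w^h>0$, then either $h$ is needy or the sum is nonempty. This proves the stated bound.

*Externalities.* Add one group. An arm that an incumbent $h$ did not own is still not owned by $h$, and we claim that its summand in (7) does not decrease.

Suppose that $h$ now pulls such an arm $a=a_g$. Since $h$ is the runner-up and was not the owner before, $g$ is an incumbent. So $g$ was needy before, and $h$ was already the runner-up. The ratio of $a$ is unchanged, whereas the competing ratios can only have decreased or newly appeared. Thus $a$ was chosen before as well, and $x^h(a)$ is unchanged.

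Finally, $h$ ceases to be needy only by losing an arm. That adds a summand exceeding $1>\Delta^h_{\min}$. So (7) cannot decrease.

*Learning.* Ownership is locally constant in $\theta$, and the ratios are locally Lipschitz. Let $X_k$ compute the allocation at its argument and cap it at $k$, with one change: $a_g$ is the first arm whose ratio is within $k^{-1/8}$ of the minimum. Set $X_k=0$ at inadmissible arguments. This plan converges to the desired allocation at every $\theta$, so Proposition 1 applies. ∎

### 4.3 The Optimal Trade-off

Consider the instances with at most $K$ arms per group and all positive gaps at least $1/256$. Let $\gamma^*(K,\varepsilon)$ be the supremum of the $\gamma$ for which some externality-free, $\varepsilon$-Pareto optimal policy is $\gamma$-fair on these instances.

**Corollary 1.** *For $K\ge3$ and $0\le\varepsilon\le1/8$, we have $\gamma^*(K,\varepsilon)=\Theta(\varepsilon+1/K)$, with absolute constants.*

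*Proof.* Theorem 2 with $n=\min\{\lfloor(K-1)/2\rfloor,\lfloor1/(5\varepsilon)\rfloor\}$ gives $\gamma^*\le1024/n$. Theorem 3 gives $\gamma^*\ge4\varepsilon$. Since $w^g\le512K$, Theorem 4 gives $\gamma^*\ge2^{-17}/K$. ∎

## 5. Extension to Grouped Linear Contextual Bandits

In the linear model of Baek and Farias, arms are vectors with means $\langle a,\theta\rangle$. Each context has a finite arm set that spans the space and has a unique optimal arm. We need only one context per group. The first two axioms carry over unchanged, and now they conflict with each other.

**Theorem 5.** *For every $\varepsilon\ge0$, no policy for grouped linear contextual bandits is both externality-free and $\varepsilon$-Pareto optimal. Instances with $O((1+\varepsilon)^2)$ groups suffice to show this.*

*Proof.* Suppose that $\pi$ has both properties. Put
$$M=2048(1+\varepsilon),\quad m=\lceil4(1+\varepsilon)(2M+4)\rceil,\quad B=(1+\varepsilon)(2M+4)m,$$
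and let $\delta=1/(Mm)$ and $\zeta=(2B)^{-1/2}$.

The groups are the vertices of $H_m$, with uniform arrivals. Take an orthonormal basis consisting of $e_0$ and one vector $e_i$ per group, and let $\theta=e_0$. Group $i$ has the following arms:

- the optimal arm $e_0$;
- the arm $(1-\delta)e_0+\delta\sqrt m\,e_i$, with gap $\delta$;
- the arm $e_j$ for each neighbor $j$, and $\zeta e_j$ for every other group $j\ne i$, all with gap one.

On its own, a group can run KL-UCB without using the linear structure and pay at most $(2M+4)m$. As in (2), every group therefore has regret at most $B$ under $\pi$ in every subinstance.

*Lower bound.* We use the standard change-of-measure inequality (Graves and Lai 1997, Hao et al. 2020). If some group's optimal arm differs under $\theta'$, then consistency implies
$$\liminf_{T\to\infty}\frac1{\log T}\sum_a\mathbb E_\theta[N_T(a)]\frac{\langle a,\theta'-\theta\rangle^2}2\ge1.$$
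Take $\theta'=\theta+\lambda e_i$ and let $\lambda\downarrow1/\sqrt m$. Whenever $i$ is present, the *information* $\sum_a\mathbb E[N_T(a)]\langle a,e_i\rangle^2/\log T$ is asymptotically at least $2m$.

In the star of $j$, pass to a subsequence along which all normalized expected counts of suboptimal pulls converge. Let $f_{ji}$ be the limiting count for the pulls of $e_i$ by $j$. Then $\sum_if_{ji}\le B$, so some edge has $f_{ij},f_{ji}\le2B/m\le m/2$.

The leaves other than $i$ supply information at most $m\zeta^2B=m/2$ about $e_i$. Leaf $i$ must therefore supply at least $m$ itself, at a regret of $\delta/(m\delta^2)=M$ per unit. The same holds for $j$ in the star of $i$. By freedom from externalities, both groups have regret at least $Mm$ in the subinstance $\{i,j\}$.

*A better policy.* Together, $i$ and $j$ have every basis vector as an arm. Put $\sigma_i=\sigma_j=1/(8\sqrt m)$, and $\sigma_k=1/8$ for the other coordinates. Let $n_k(t)=\lceil4\log(t+1)/\sigma_k^2\rceil$.

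If some basis vectors $e_k$ have fewer than $n_k(t)$ samples, pull one of them if available, and otherwise pull $e_0$. If none does, test whether the average of the first $n_k(t)$ samples of each $e_k$ is within $\sigma_k$ of $\langle e_0,e_k\rangle$. Pull $e_0$ if the test passes. If it fails, call a KL-UCB routine, kept separately for each group, that sees only its own samples.

Rounds of the first kind number at most $2\sum_kn_k(T)\le2048m\log T+O(1)$ in expectation. At $\theta$, the test fails with summable probability. The total regret coefficient at $\theta$ is thus at most $2048m$.

This policy is consistent. If a parameter differs from $\theta$ by more than $2\sigma_k$ in some coordinate $k$, the test passes with probability at most $(t+1)^{-2}$. For every other parameter, $e_0$ is optimal for both groups. In either case the KL-UCB calls cost $O(\log T)$.

Since $Mm=(1+\varepsilon)2048m$, this policy improves on $\pi$ for both groups and reduces total regret by a factor of at least $2(1+\varepsilon)$. This is a contradiction. ∎

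## 6. Discussion and Conclusion

Among invariant policies for grouped $K$-armed bandits, one can have any two of Pareto optimality, freedom from externalities and a positive gain for the disadvantaged group. The regret-optimal division gives up the third, the Nash solution the second, and the runner-up policy the first. The last sacrifice costs at most one eighth of the optimal regret.

Our results are asymptotic and concern Gaussian rewards. The number of groups used in Theorem 1 depends on the policy, and we do not know how much fairness is possible when that number is bounded in advance. Corollary 1 is tight only for gaps bounded below. Theorem 5 gives an inefficiency of $\Omega(\sqrt G)$ with $G$ groups, and the optimal rate remains open.

## References

Baek J, Farias VF (2021) Fair exploration via axiomatic bargaining. arXiv:2106.02553.

Barnea I, Schlisselberg O, Mansour Y (2026) Collaborating in multi-armed bandits with strategic agents. arXiv:2605.13145.

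Blanchard M, Goyal V (2025) Collaborative min-max regret in grouped multi-armed bandits. arXiv:2506.10313.

Bogomolnaia A, Moulin H, Sandomirskiy F, Yanovskaia E (2016) Dividing goods or bads under additive utilities. arXiv:1608.01540.

Combes R, Magureanu S, Proutiere A (2017) Minimal exploration in structured stochastic bandits. arXiv:1711.00400.

Garivier A, Cappé O (2011) The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*, 359–376.

Graves TL, Lai TL (1997) Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* 35(3):715–743.

Hao B, Lattimore T, Szepesvári C (2020) Adaptive exploration in linear contextual bandit. *AISTATS*, 3536–3545.

Immorlica N, Mahdian M, Mirrokni VS (2008) Limitations of cross-monotonic cost-sharing schemes. *ACM Trans. Algorithms* 4(2).

Jung C, Kannan S, Lutz N (2020) Quantifying the burden of exploration and the unfairness of free riding. *SODA*, 1892–1904.

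Kim H (2004) Population monotonic rules for fair allocation problems. *Soc. Choice Welfare* 23:59–70.

Lai TL, Robbins H (1985) Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6(1):4–22.

Littlechild SC, Owen G (1973) A simple expression for the Shapley value in a special case. *Management Sci.* 20(3):370–372.

Moulin H, Thomson W (1988) Can everyone benefit from growth? Two difficulties. *J. Math. Econom.* 17(4):339–345.

Myerson RB (1981) Utilitarianism, egalitarianism, and the timing effect in social choice problems. *Econometrica* 49(4):883–897.

Nash JF (1950) The bargaining problem. *Econometrica* 18(2):155–162.

Raghavan M, Slivkins A, Wortman Vaughan J, Wu ZS (2018) The externalities of exploration and how data diversity helps exploitation. *COLT*, 1724–1738.

Sprumont Y (1990) Population monotonic allocation schemes for cooperative games with transferable utility. *Games Econom. Behav.* 2(4):378–394.

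Thomson W (1983) The fair division of a fixed supply among a growing population. *Math. Oper. Res.* 8(3):319–326.

## Appendix. Deferred Proofs

### A.1 Proof of Proposition 1

Let $Q^g_t(a)$ and $S^g_t(a)$ count the pulls of $a$ by $g$ before time $t$ under steps 2 and 3 respectively. We bound the normalized counts by an integrable variable and then identify their almost sure limits.

**Integrable bounds.** Step 1 is used $O(\sqrt{\log t})$ times by time $t$. Almost surely $\min_aN_t(a)\to\infty$, since otherwise some group would eventually use step 1 at each of its linearly many arrivals.

Gaussian tails give
$$\Pr(\|\bar\theta_k-\theta\|_\infty>k^{-1/4})\le2|\mathcal A|e^{-\sqrt k/2}.$$
By the Borel–Cantelli lemma, $\hat x_t\to x$ almost surely. Moreover, $W=\sup_k\|X_k(\bar\theta_k)\|_\infty$ is at most a constant plus $\sum_kk\,\mathbf 1\{\|\bar\theta_k-\theta\|_\infty>k^{-1/4}\}$. So $W$ is integrable, and $Q^g_T(a)\le1+W\log T$.

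Fix $\xi>0$ below half the smallest positive gap. Call a step 3 round *exceptional* if the index of the arriving group's optimal arm is below $\mathrm{OPT}(g)-\xi$, or if the pulled arm has $\hat\theta_t(a)>\theta(a)+\xi$. The total number $Z$ of exceptional rounds satisfies
$$\mathbb EZ\le|\mathcal A|\sum_{t,n\ge1}e^{-F(t)-n\xi^2/2}+|\mathcal A|\sum_{n\ge1}e^{-n\xi^2/2}<\infty.$$
In any other step 3 round, a pull of $a\in\mathcal A^g_{\rm sub}$ by $g$ requires
$$N_t(a)\le\frac{2F(t)}{(\Delta^g(a)-2\xi)^2}.\tag{8}$$
Thus $S^g_T(a)\le Z+O(\log T)$, with a deterministic constant. For $T\ge3$, all counts of suboptimal pulls divided by $\log T$ are bounded by one integrable variable. This proves the $O(\log T)$ bound.

**Almost sure limits.** Steps 1 and 2 occupy $O(\log t)$ of the first $t$ rounds. So for large $t$, every group reaches step 3 at some time in $[t/2,t]$. This gives $Q^g_t(a)\ge(x^g(a)-o(1))\log t$. The rule in step 2 gives the matching upper bound, so $Q^g_t(a)/\log t\to x^g(a)$.

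Now let $x$ be an allocation and let $a\in\mathcal A^g_{\rm sub}$. We show that $S^g_T(a)=o(\log T)$.

If $a$ is optimal for another group, then $N_t(a)$ grows linearly, because that group makes only $O(\log t)$ suboptimal pulls. Then (8) eventually fails and $S^g_T(a)$ is bounded.

If $a\in\mathcal A_{\rm sub}$, then $N_t(a)\ge(J(a)-o(1))\log t+S^g_t(a)$. If $S^g_T(a)$ is unbounded, apply (8) at the last nonexceptional step 3 pull of $a$ by $g$ before $T$. Since $J(a)\ge J^g(a)$, we obtain
$$\limsup_{T\to\infty}\frac{S^g_T(a)}{\log T}\le\frac2{(\Delta^g(a)-2\xi)^2}-\frac2{\Delta^g(a)^2}.$$
Letting $\xi\downarrow0$ along a sequence gives the claim. Dominated convergence completes the proof. ∎

### A.2 Proof of Lemma 1

(a) Let $N^g_T(a)$ count the pulls of $a$ by $g$. Choose a subsequence along which $\mathbb E[N^g_T(a)]/\mathbb E[N_T(a)]$ converges to some $q^g(a)$ for all $g$ and all $a\in\mathcal A_{\rm sub}$. Then $x^g(a)=q^g(a)J(a)$ is an allocation, and (1) gives $c^g(x)\le r^g(\pi,\mathcal I)$.

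(b) For the groups, arm sets and arrival probabilities of $\mathcal I$, use the constant plan $X_k=\min\{x,k\}$. In all other cases use the zero plan. Both plans converge at every parameter, so by Proposition 1 the policy is consistent and attains $c(x)$ on $\mathcal I$. ∎
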